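# A Complete Graphical Criterion for Identification from Counterfactual Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural direct and indirect effects are usually identified from a list of counterfactual assumptions, whereas complete identification criteria take a causal diagram as input. Shpitser and VanderWeele (2011) connected the two for two particular lists, by describing the diagrams that imply them. We do this for every finite list of independence assumptions and exclusion restrictions. The assumptions may be cross-world or nested, and may concern sets of variables of unknown size and internal structure. From the list we construct finitely many universal graphs, and show that a diagram implies the list exactly when it maps into one of them. A counterfactual distribution is identified on every such diagram if and only if the universal graphs contain neither of two obstructions. Deciding this is EXPTIME-complete, even for natural effects with one treatment and one outcome, and the smallest diagram on which identification fails can be exponentially large.

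KEYWORDS: causal diagrams, cross-world independence, graph homomorphisms, identification, mediation

## 1. Introduction

Work on identifying natural direct and indirect effects (Robins and Greenland, 1992) takes two forms. In the first, one proposes a list of counterfactual independence assumptions and derives a formula from it (Pearl, 2001; Imai et al., 2010). Each list needs its own derivation, and failing to find one proves nothing. In the second, one specifies a causal diagram and applies a complete criterion (Avin et al., 2005; Shpitser, 2013; Correa et al., 2021). This requires the causal relations among all covariates and mediators, which are seldom known.

Shpitser and VanderWeele (2011) related the two forms by reading a list as a statement about the unknown diagram, namely that the list holds in every model on that diagram. On this reading they showed that the lists of Pearl and of Imai et al. are equivalent, and described the diagrams that imply them. Their result raises two general questions. Which diagrams imply an arbitrary list of assumptions? When does a list guarantee identification, whichever of those diagrams is the true one? The assumptions concern sets of variables of unspecified size, so both questions range over infinitely many diagrams.

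We answer both. Every list has finitely many *universal graphs*, whose vertices are the roles that a variable can play under the list. These graphs describe all diagrams that imply the list, and they give a necessary and sufficient criterion for identification. We also determine the complexity of the problem.

Earlier work on partly known diagrams takes a different input. Hyttinen et al. (2015) search over graphs on a fixed set of variables. Jaber et al. (2019) start from a Markov equivalence class, a setting recently extended to counterfactuals (arXiv:2612.36892). Closest to our problem, Anand et al. (2023), Ferreira and Assaad (2025) and Yvernes et al. (2025) start from a graph on clusters of variables. Such a graph forbids edges between clusters. An independence assumption forbids paths and larger configurations, and in general corresponds to no cluster graph. To our knowledge, no complete criterion or decision procedure was available for general lists. Our construction uses an idea from constraint satisfaction: a regular family of forbidden trees can be replaced by a single finite target for homomorphisms (Feder and Vardi, 1998; Erdős et al., 2017).

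Sections 2 and 3 define graphs, assumptions and targets. Section 4 puts the criteria for a known diagram in the form we need. Section 5 gives the main results with examples, and Section 6 discusses their scope. Proofs are in the appendices.

## 2. Preliminaries on Graphs

Fix a finite collection of *blocks*, which are names for disjoint sets of variables, such as $A$, $M$, $Y$ and $C$. Each block is declared *measured* or *unmeasured*. Each is also declared *single*, meaning that it contains exactly one variable, or *free*, meaning that it contains any finite number. One free unmeasured block $U$ holds all variables that have not been named.

A *typed graph* is a finite directed graph, possibly with loops and cycles, in which each vertex $V$ belongs to a block $b(V)$. A *homomorphism* between typed graphs is a map of vertices that preserves edges and blocks. A *diagram* is an acyclic typed graph with exactly one vertex in each single block.

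We extend the edges of the latent projection to all typed graphs. Write $P\Rightarrow V$ if there is a directed walk of positive length from $P$ to $V$ whose interior vertices are unmeasured. For measured $V,V'$, write $V\leftrightarrow V'$ if some unmeasured $L$ has $L\Rightarrow V$ and $L\Rightarrow V'$. A nonempty set of measured vertices is *linked* if it is connected by $\leftrightarrow$ edges between its members. A set $F\supseteq S$ *drains into* $S$ if every vertex of $F$ reaches $S$ by zero or more $\Rightarrow$ steps within $F$.

A non-parametric structural equation model (NPSEM) on an acyclic typed graph gives each vertex a finite state space and an equation $V=f_V((P)_{P\to V},\varepsilon_V)$, with mutually independent errors $\varepsilon_V$. The sizes of the state spaces are unrestricted. The model is *positive* if the joint distribution of the measured variables is strictly positive.

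## 3. Counterfactuals, Assumptions, and Targets

The following notation covers ordinary and nested counterfactuals together.

**Definition 1 (Frame).** A frame consists of a finite set $W$ of *worlds*, a finite set $K$ of *value symbols*, and an element $w(B)\in W\cup K$ for each world $w$ and block $B$, with $w(U)=w$. Write $w(P)$ for $w(b(P))$. Given an NPSEM and a state $V_k$ for each variable $V$ and symbol $k$, define recursively

$$V_w=f_V\big((P_{w(P)})_{P\to V},\varepsilon_V\big).$$

For a block $B\ne U$, the *counterfactual* $B_w$ is the vector $(V_w)_{V\in B}$.

Thus $w(B)$ tells the equations of world $w$ where to read their parents in $B$. In the factual world every block is read from that same world. The counterfactual $Y_{a,M_{a^*}}$ is $Y_w$, where $w(A)=a$, $w(M)=w'$, $w'(A)=a^*$, and both worlds read all remaining blocks from themselves.

**Definition 2 (Assumption).** An assumption is a frame together with either an *exclusion restriction* $B_w=B_{w'}$, or an *independence* $X^0\perp\!\!\!\perp X^1\mid Z$ between lists of counterfactuals. A diagram *implies* the assumption if it holds in every NPSEM on that diagram, for all values of the symbols.

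The two lists studied by Shpitser and VanderWeele are examples.

**Assumption set 1 (Pearl, 2001).**

P1: $Y_{a,m}\perp\!\!\!\perp A\mid C$

P2: $Y_{a,m}\perp\!\!\!\perp M\mid A,C$

P3: $M_a\perp\!\!\!\perp A\mid C$

P4: $Y_{a,m}\perp\!\!\!\perp M_{a^*}\mid C$

**Assumption set 2 (Imai et al., 2010).** P2 together with

I1: $(Y_{a,m},M_{a^*})\perp\!\!\!\perp A\mid C$

**Definition 3 (Target).** A target $Q$ is a list of counterfactuals of measured blocks, in a frame with $w(B)=w$ for all unmeasured $B$. It is *identified* on $G$ if any two positive NPSEMs on $G$ with the same distribution of the measured variables give $Q$ the same joint distribution, for all values of the symbols.

Natural direct and indirect effects are computed from the target $Y_{a,M_{a^*}}$. Total effects and effects of treatment on the treated are computed from $Y_a$ and $(Y_a,A)$.

## 4. Criteria for a Known Diagram

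We use two published results on causal graphs.

**Theorem A** (Geiger and Pearl, 1988; Lauritzen et al., 1990; Meek, 1995). Let $X^0,X^1,Z$ be disjoint sets of nodes in a directed acyclic graph $\Gamma$. Then $X^0\perp\!\!\!\perp X^1\mid Z$ holds in every distribution on finite state spaces that factorizes according to $\Gamma$ if and only if $Z$ separates $X^0$ from $X^1$ in the moral graph of the ancestors of $X^0\cup X^1\cup Z$.

For a set $S$ of measured variables, let $p_S$ be the distribution of $S$ when all other measured variables are set by intervention, regarded as a function of all the values involved.

**Theorem B** (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Let $S$ be a linked set in an acyclic graph. Among positive models, the distribution of the measured variables determines $p_S$ if and only if no linked set $F\supsetneq S$ drains into $S$.

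We need counterfactual versions of these theorems that make sense on cyclic graphs and behave well under homomorphisms. A *label* for a frame is a triple $(\Delta,R,c)$ with $\Delta\subseteq(W\cup K)^2$, $R\subseteq W$ and $c\in\{0,1\}$. Informally, $\Delta$ records which versions of a variable may differ, and $R$ records which versions are relevant. The colour $c$ records on which side of an independence the variable's error lies.

**Definition 4 (Labelling).** A labelling of a typed graph for an assumption gives each vertex $V$ a label $(\Delta(V),R(V),c(V))$, subject to the following conditions.

(L1) If $s\ne t$ and at least one of $s,t$ is a symbol, then $(s,t)\in\Delta(V)$.

(L2) If $P\to V$ and $(w(P),w'(P))\in\Delta(P)$, then $(w,w')\in\Delta(V)$.

For an exclusion restriction $B_w=B_{w'}$ we also require:

(L3) If $V\in B$, then $(w,w')\notin\Delta(V)$.

For an independence $X^0\perp\!\!\!\perp X^1\mid Z$, call a world $w$ *open at* $V$ if $(w,z)\in\Delta(V)$ for every $z$ such that $b(V)_z$ occurs in $Z$. In place of (L3) we require:

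(L4) If $b(V)_w$ occurs in the assumption, then $w\in R(V)$.

(L5) If $P\to V$, $w\in R(V)$ and $w(P)$ is a world, then $w(P)\in R(P)$.

(L6) If $b(V)_w$ occurs in $X^i$ and $w$ is open at $V$, then $c(V)=i$.

(L7) If $P\to V$, $w\in R(V)$ and $w(P)$ is a world open at $P$, then $c(P)=c(V)$.

**Proposition 1.** A diagram implies an assumption if and only if it has a labelling for that assumption.

This is a local form of separation in a counterfactual graph (Shpitser and Pearl, 2007; Correa and Bareinboim, 2025). What matters here is that each condition involves only one vertex or one edge.

Two special assumptions will be useful. For a set $I$ of measured blocks, let $w_I$ be the world that sets every measured block outside $I$ to a symbol and reads the other blocks from itself. The *$I$-ancestors* of a measured vertex $V$ are $V$ itself and, recursively, the vertices $P$ in blocks of $I$ with $P\Rightarrow V'$ for some $I$-ancestor $V'$. Proposition 1 gives the following, for measured blocks $B,B'$.

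- Let $\mathrm{Sep}(B,B';I)$ be $B_{w_I}\perp\!\!\!\perp B'_{w_I}$. A diagram implies it exactly when no $I$-ancestor of a vertex of $B$ equals, or is joined by $\leftrightarrow$ to, an $I$-ancestor of a vertex of $B'$.
- For $B\notin I$, let $\mathrm{Excl}(B,B';I)$ say that $B'_{w_I}$ is unchanged when $B$ is set to a different symbol. A diagram implies it exactly when no vertex of $B$ has a $\Rightarrow$ edge to an $I$-ancestor of a vertex of $B'$.

With $I$ empty, these forbid $\leftrightarrow$ edges between two distinct blocks, or $\Rightarrow$ edges from $B$ to $B'$. In particular a list can express temporal order.

Now fix a target $Q$. On any typed graph, let $\Delta$ and $R$ be the smallest sets satisfying (L1), (L2), (L4) and (L5), with $Q$ in place of the assumption in (L4). Let $D$ be the set of measured $V$ with $R(V)\ne\emptyset$. For $V\in D$ and $w\in R(V)$, say that $V$ *uses* the pair $(V,w)$, and also uses $(P,w(P))$ for each measured $P\Rightarrow V$.

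**Definition 5 (Obstruction).** An obstruction to $Q$ is either of the following.

- A *conflict* is a linked set $S\subseteq D$ whose members, between them, use two pairs $(P,s)$ and $(P,t)$ with $(s,t)\in\Delta(P)$.
- A *hedge* consists of a linked set $S\subseteq D$ and a linked set $F$ that drains into $S$, such that some member of $F\cap D$ uses a pair $(P,k)$ with $P\in F$ and $k$ a symbol.

**Proposition 2.** A target is identified on an acyclic typed graph if and only if the graph contains no obstruction to it.

Conflicts adapt the recanting districts of Shpitser (2013) and the inconsistent factors of Correa et al. (2021). Hedges adapt those of Shpitser and Pearl (2006). Our definitions assert only that certain walks exist, so homomorphisms preserve both.

## 5. The Criterion for a List of Assumptions

Let $\Sigma$ be a finite list of assumptions. A *role* is a block together with one label for each assumption, satisfying the applicable vertex conditions (L1), (L3), (L4) and (L6). For roles $h,h'$, write $h\to h'$ if an edge between vertices with these roles satisfies all applicable edge conditions (L2), (L5) and (L7).

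A single block has only one variable, so we must choose its role and its place in time. If there are $g$ single blocks, a *placement* $\pi$ is a sequence $h_1,\dots,h_g$ of roles, one from each single block, in any order.

**Definition 6 (Universal graph).** The universal graph $H_\pi$ has a vertex $(h_i,2i-1)$ for each $i\le g$. It also has a vertex $(h,e)$ for each role $h$ of a free block and each $e\in\{0,2,\dots,2g\}$. The second coordinate is the *stage*. There is an edge $(h,e)\to(h',e')$ if $h\to h'$ and either $e<e'$, or $e=e'$ is even.

The *unfolding* $G_{\pi,N}$ replaces each vertex $v$ of a free block by copies $v^1,\dots,v^N$. For a vertex of a single block, put $v^i=v$ for all $i$. There is an edge $u^i\to v^j$ if $u\to v$ in $H_\pi$ and either $i<j$ or $u$ has a smaller stage than $v$.

The universal graphs may be cyclic, but their unfoldings are diagrams. Our first result answers the first question of the introduction.

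**Theorem 1.** For a diagram $G$, the following are equivalent.

(i) $G$ implies $\Sigma$.

(ii) $G$ has a homomorphism to some $H_\pi$.

(iii) $G$ is isomorphic to a subgraph of some $G_{\pi,N}$.

It follows that any two lists can be compared in the sense of Shpitser and VanderWeele.

**Corollary 1.** Every diagram that implies $\Sigma$ also implies an assumption $\sigma$ if and only if every $H_\pi$ has a labelling for $\sigma$.

Our main result is the identification criterion.

**Theorem 2.** For a list $\Sigma$ and a target $Q$ whose frame has $r$ worlds, the following are equivalent.

(i) $Q$ is identified on every diagram that implies $\Sigma$.

(ii) No universal graph $H_\pi$ contains an obstruction to $Q$.

(iii) For each $\pi$, $Q$ is identified on $G_{\pi,N}$ with $N=4n^2r^2$, where $n$ is the number of vertices of $H_\pi$.

When these conditions hold, the distribution of $Q$ in a positive model is determined by the observed distribution, the placement $\pi$, the images of the measured variables in $H_\pi$, and a causal order of those variables. Nothing more about the diagram is needed.

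The universal graphs can be exponentially larger than the list. The next result shows that this cost belongs to the problem itself.

**Theorem 3.** Deciding whether $Q$ is identified on every diagram that implies $\Sigma$ is EXPTIME-complete. It remains so when $Q=Y_{a,M_{a^*}}$, the blocks $A$ and $Y$ are single, all covariates precede $A$, and $\Sigma$ contains only exclusion restrictions and unconditional single-world independences.

Moreover, there are such lists, of size polynomial in $m$, for which $Q$ is identified on every implying diagram with fewer than $2^m$ variables, but not on every implying diagram.

By the time hierarchy theorem, no polynomial-time algorithm decides the problem. The last assertion contrasts with cluster graphs, where three variables per cluster suffice to test the rules of do-calculus (Yvernes et al., 2025).

We now give two examples.

*Baseline covariates.* Let $A,Y$ be single and $C,M$ free, and impose the temporal order $C,A,M,Y$. By Proposition 1, P3, P1 and P4 forbid a $\leftrightarrow$ path with interior in $C$ joining, respectively, $A$ to $M$, $A$ to $Y$, and $M$ to $Y$. P2 forbids one with interior in $C\cup A$ joining $M$ to $Y$, and I1 amounts to P1 and P3. So each assumption set says that no linked set meets two of $A$, $M$ and $Y$. A hedge would link $A$ to $M$ or $Y$, and a conflict would link $M$ to $Y$. This recovers both the equivalence of the two sets and their sufficiency for identification.

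*Covariates measured after treatment.* Now impose the order $A,C,M,Y$, forbid $\leftrightarrow$ edges between distinct blocks, and assume P4. The cluster graph permits $A\to C\to M\to Y$ and $C\to Y$, so it does not identify natural effects. The list nevertheless identifies them on every diagram that implies it.

To see this, take a labelling for P4. By (L6), $M$ and $Y$ have different colours. By (L7), each linked subset of $C$ has one colour. A covariate descended from $A$ has the colour of $M$ if it is an ancestor of $M$, and the colour of $Y$ if it reaches $Y$ by a path avoiding $M$. A conflict would require covariates of both kinds in one linked set, so there is none. There is no hedge, because $A$ is linked to no other vertex.

List the covariates in causal order, and put $a_i=a$ if $C_i$ has the colour of $Y$ and $a_i=a^*$ otherwise. Then

$$\Pr(Y_{a,M_{a^*}}=y)=\sum_{c,m}\Pr(y\mid a,m,c)\Pr(m\mid a^*,c)\prod_i\Pr(c_i\mid a_i,c_1,\dots,c_{i-1}).$$

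Indeed, by the telescoping argument in Appendix A, the product is the distribution of $C$ when each $C_i$ receives treatment $a_i$. Under that assignment the covariates feeding $M$ take their values under $a^*$, and those feeding $Y$ directly take their values under $a$. Apart from the order, the analyst needs one bit per covariate.

In this example the cross-world assumption cannot be replaced by the single-world consequences of the list. Let $G_0$ consist of $A\to C\to M\to Y$ and $C\to Y$, with one variable per block. The set $\{C\}$ is a conflict. Deleting any one of the three edges at $C$ gives a diagram that implies the list. If a single-world independence or an exclusion restriction fails on $G_0$, a path witnesses the failure, and its only possible collider is the childless vertex $Y$. That path omits an edge at $C$, so the statement also fails on one of the three smaller diagrams. Hence $G_0$ implies every such consequence of the list, yet does not identify the target. The redundancy of P4 found by Shpitser and VanderWeele therefore does not extend to all lists.

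## 6. Discussion

A list of counterfactual assumptions determines finitely many graphs from which its consequences for identification can be read. When the criterion fails, it produces a diagram that implies every assumption and on which the target is not identified. No derivation from the list can then succeed. When the criterion holds, the target is identified whatever the true diagram is.

Three limits should be noted. First, the formula may depend on the roles and order of the variables, and this dependence cannot always be removed. The assumption that single variables $A$ and $Y$ have no unmeasured common cause identifies the distribution of $Y_a$ on every diagram with no other measured variables, but $A\to Y$ and $Y\to A$ give different formulas. We have not characterized when one formula serves all diagrams. Freni et al. (2026) and Tikka (2026) study the related problem of checking a given formula against a given diagram.

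Second, we read assumptions as consequences of causal structure. If they are read only as properties of one distribution, even implication between conditional independences is undecidable (Li, 2023). Third, the necessity proofs choose the state spaces freely. Knowledge that a variable is binary, or that an equation is monotone or additive, can identify more.

## Appendix A (Technical Preliminaries)

Fix an acyclic typed graph and a frame. Define formal *terms* recursively by

$$[V,k]=(V,k),\qquad [V,w]=\big(V,([P,w(P)])_{P\to V}\big).$$

Induction along a topological order gives two facts. Versions of $V$ with the same term are equal in every model. For the smallest $\Delta$ satisfying (L1) and (L2), we have $(s,t)\in\Delta(V)$ exactly when $[V,s]\ne[V,t]$.

In several models below, each variable carries a *tag*, which is one of its terms or a dummy value. Its equation assembles its tag from the tags of its parents by the rule above, and returns the dummy if the result is not one of its terms. The state $V_k$ has tag $[V,k]$. Then $V_w$ has tag $[V,w]$ for every world $w$.

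**Proof of Proposition 1.** Replacing $\Delta$ and $R$ by the smallest solutions of (L1), (L2), (L4) and (L5) preserves (L3), (L6) and (L7). We may therefore use these smallest solutions.

For an exclusion restriction, (L3) says that $[V,w]=[V,w']$ for all $V\in B$. This is sufficient for $B_w=B_{w'}$, and the model consisting only of tags shows that it is necessary.

For an independence, form a directed acyclic graph $\Gamma$ whose nodes are the errors and the terms $[V,w]$ with $w\in W$. The parents of $[V,w]$ are $\varepsilon_V$ and the terms $[P,w(P)]$ with $P\to V$ and $w(P)\in W$. In any NPSEM each term is a function of its parents in $\Gamma$, so the joint distribution factorizes according to $\Gamma$.

Conversely, take any finite distribution that factorizes according to $\Gamma$. Let a state of $V$ be a tag and a value. Let the error of $V$ consist of a draw of the node $\varepsilon_V$ and an independent randomizer for each term of $V$. The equation for $V$ computes its tag, then draws its value from the conditional distribution of the node named by that tag, using that node's randomizer. On the dummy tag it returns a fixed value. The counterfactuals of this model have the chosen distribution, together with constant tags.

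Hence the diagram implies the independence exactly when it holds in every distribution factorizing according to $\Gamma$. Regard $X^0,X^1,Z$ as sets of nodes of $\Gamma$. A node common to $X^0\setminus Z$ and $X^1\setminus Z$ violates the independence when it is made an independent fair bit. So, by Theorem A, the independence is implied exactly when these two sets are disjoint and separated by $Z$ in the ancestral moral graph.

This is equivalent to the existence of a two-colouring of the ancestral set in which $X^i\setminus Z$ has colour $i$ and each node has the colour of all its parents outside $Z$. Such a colouring makes every moral edge outside $Z$ monochrome, which gives separation. Given separation, colour the components of the moral graph with $Z$ removed. Then give each node of $Z$ the common colour of its parents outside $Z$, or any colour if there are none.

The ancestral set consists of the terms $[V,w]$ with $w\in R(V)$ and their errors. Since $\varepsilon_V\notin Z$ is a parent of every term of $V$, these terms share one colour $c(V)$. Finally, $[V,w]\notin Z$ exactly when $w$ is open at $V$. The colouring conditions are thus (L6) and (L7). ∎

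**Proof of Proposition 2.** Substitute the equations of the unmeasured variables into those of the measured ones. For measured $V$ and every world of the target this gives

$$V_w=g_V\big((P_{w(P)})_{P\Rightarrow V,\ P\text{ measured}},\ \eta_V\big),$$

where $\eta_V$ collects $\varepsilon_V$ and the errors of all unmeasured $L\Rightarrow V$. For any set $S$ of measured variables, $p_S(x)$ is the probability that $g_V(x,\eta_V)=x_V$ for all $V\in S$. It is at least the observed probability of $x$, so it is positive in positive models.

Call the maximal linked subsets of $D$ *districts*. Distinct districts involve disjoint sets of errors.

Suppose there is no conflict. Then the worlds in $R(V)$ give each $V\in D$ a single term, whose value we call $\tilde V$. Each district $S$ uses at most one term of each $P$. That term is either the term of $\tilde P$ or a constant $P_k$, and it is the former when $P\in S$. Put $x^S_P=v_P$ or $x^S_P=P_k$ accordingly. The event $\{\tilde V=v_V\text{ for all }V\in D\}$ is an intersection of independent events, one for each district, so

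$$\Pr(\tilde V=v_V\text{ for all }V\in D)=\prod_S p_S(x^S).\tag{1}$$

*Sufficiency.* Suppose there is no obstruction. The distribution of $Q$ is a marginal of (1), so it suffices to identify each $p_S$. If some $p_S$ is not identified, Theorem B gives a linked $F\supsetneq S$ that drains into $S$. By maximality of $S$, we have $F\not\subseteq D$. Following $\Rightarrow$ steps in $F$ towards $S$, we find $P\in F\setminus D$ and $V\in F\cap D$ with $P\Rightarrow V$. For $w\in R(V)$, condition (L5) forces $w(P)$ to be a symbol. This gives a hedge, a contradiction.

*Necessity.* We first show that it suffices to find two positive models with the same observed distribution and different joint distributions of

$$(V_w:V\in D,\ w\in R(V)).\tag{2}$$

Given such models, add to each measured $V$ a coordinate called its *report*. With probability $1-\delta$, the report lists the original coordinate of $V$ and the reports of all measured $P\Rightarrow V$. Otherwise it is uniform on its finite state space. Here and below, unmeasured variables relay the required values in extra coordinates.

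For $0<\delta<1$ the extended models are positive and have the same observed distribution. At $\delta=0$ the reports in $Q$ reveal every variable in (2), so the two distributions of $Q$ differ. By continuity they differ for small $\delta>0$.

*Case 1: there is a conflict.* Let $V,V'\in S$ use pairs $(P,s),(P,t)$ with distinct terms $\alpha,\beta$. Give all variables tags, but replace each measured tag by a uniformly random one with probability $\gamma$. Each of $V,V'$ can read the tag of $P$, since it either is $P$ or receives a $\Rightarrow$ edge from $P$.

If $V=V'$, let $V$ also output a fair bit. In the first model the bit is the same whatever tag is read. In the second, $V$ uses one bit when it reads $\alpha$ and an independent bit otherwise. At $\gamma=0$, the bits of the two relevant versions of $V$ agree surely in the first model and with probability $1/2$ in the second.

If $V\ne V'$, take a path $V=V_0\leftrightarrow\dots\leftrightarrow V_\ell=V'$ of distinct vertices in $S$. Let unmeasured variables supply independent fair bits $\xi_1,\dots,\xi_\ell$, with $\xi_i$ available to $V_{i-1}$ and $V_i$. Each interior $V_i$ outputs $\xi_i+\xi_{i+1}$ modulo 2. In the first model, $V$ outputs $\xi_1$ when it reads $\alpha$, and $V'$ outputs $\xi_\ell$ when it reads $\beta$. Otherwise they output private fair bits. In the second model they always output private fair bits. At $\gamma=0$, the bits of the relevant versions of $V_0,\dots,V_\ell$ sum to zero in the first model and have a uniform sum in the second.

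In the factual world $V$ and $V'$ read the same tag, which cannot be both $\alpha$ and $\beta$. So in all these models the output bits are independent and uniform given the tags. For small $\gamma>0$ each pair of models is therefore positive, agrees on the observed distribution, and differs on (2).

*Case 2: there is a hedge $(S,F)$ but no conflict.* We have $F\not\subseteq D$. Otherwise the members of $F$ would use both $(P,k)$ and some $(P,w)$, making $F$ a conflict. Let $S^*$ be the district containing $S$. Then $F\cup S^*$ is linked, strictly contains $S^*$, and drains into it. Theorem B gives two positive models with the same observed distribution and different $p_{S^*}$.

It remains to show that (1) determines $p_{S^*}$, for which we use the argument of Tian and Pearl (2002). Order $D$ topologically and let $D_i$ be its first $i$ vertices. The marginal of (1) on $D_i$ is $\prod_T p_{T\cap D_i}(x^T)$, with $T$ ranging over districts. If the $i$th vertex lies in $S^*$, the ratio of consecutive marginals is $p_{S^*\cap D_i}/p_{S^*\cap D_{i-1}}$, evaluated at $x^{S^*}$. These ratios multiply to $p_{S^*}(x^{S^*})$. As $v$ and the values of the symbols vary, $x^{S^*}$ ranges over all arguments of $p_{S^*}$. The two models therefore differ on (2) for some values of the symbols. ∎

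## Appendix B (Proofs)

**Proof of Theorem 1.** The map $v^i\mapsto v$ is a homomorphism from $G_{\pi,N}$ to $H_\pi$, so (iii) implies (ii). A homomorphism to $H_\pi$ assigns a role to each vertex, and these roles form a labelling for every assumption. So (ii) implies (i), by Proposition 1.

Assume (i). Proposition 1 assigns each vertex a role so that every edge joins roles $h\to h'$. Number the vertices $1,\dots,N$ in topological order. The vertices in single blocks, with their order and roles, define a placement $\pi$. Send each of them to the corresponding vertex of $G_{\pi,N}$. If vertex $i$ lies in a free block, has role $h$, and comes after exactly $e$ vertices of single blocks, send it to $(h,2e)^i$. This map is injective and preserves blocks and edges, which proves (iii). ∎

**Proof of Corollary 1.** Labellings pull back along homomorphisms, which gives sufficiency.

For necessity, fix $\pi$ and take $N$ larger than the number of maps from the vertices of $H_\pi$ to labels for $\sigma$. The diagram $G_{\pi,N}$ implies $\Sigma$, so it has a labelling $\lambda$ for $\sigma$. There are $i<j$ with $\lambda(v^i)=\lambda(v^j)$ for all $v$. Each edge $u\to v$ of $H_\pi$ gives an edge $u^i\to v^j$. Hence $v\mapsto\lambda(v^i)$ is a labelling of $H_\pi$. ∎

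**Lemma 1.** A homomorphism of typed graphs maps obstructions to obstructions.

*Proof.* A homomorphism $\phi$ preserves $\Rightarrow$ and $\leftrightarrow$. It also preserves derivations by (L1), (L2), (L4) and (L5), so $\Delta(V)\subseteq\Delta(\phi V)$ and $R(V)\subseteq R(\phi V)$. It therefore preserves membership in $D$, the use of a pair, linkedness and draining. ∎

**Lemma 2.** If $H_\pi$ has $n$ vertices and contains an obstruction to a target with $r$ worlds, then so does $G_{\pi,N}$ for $N=4n^2r^2$.

*Proof.* Put $i_0=nr^2+1$ and $i_1=i_0+n^2$, so that $i_1+nr\le N$. Call $v^i$ a *middle copy* if $i_0\le i\le i_1$. Any directed walk in $H_\pi$ lifts to the unfolding along any increasing sequence of superscripts. This has three consequences.

(a) *Middle copies of $v$ inherit $\Delta(v)$ and $R(v)$.* A shortest derivation of a pair in $\Delta(v)$ follows a walk into $v$ of length at most $nr^2$. A shortest derivation of a world in $R(v)$ follows a walk out of $v$ of length less than $nr$. Both walks can be lifted at a middle copy.

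(b) *If $u\Rightarrow v$ with $v$ measured, then $u^i\Rightarrow v^j$ whenever $j\ge i+n$.* A shortest witnessing walk has length at most $n$.

(c) *A set of middle copies whose image in $H_\pi$ is linked is itself linked.* If $u\leftrightarrow v$ through an unmeasured $L$, then by (b) the vertex $L^1$ joins any middle copies of $u$ and $v$. It remains to join copies of the same vertex, for which it suffices that $v\leftrightarrow v$ for every measured $v$. Take the role in block $U$ that has, for each assumption, only the pairs required by (L1), and the same $R$ and $c$ as $v$. No assumption contains a counterfactual of $U$, and $w(U)=w$, so this role satisfies the vertex conditions and has an edge to the role of $v$. At stage 0 it is an unmeasured parent of $v$.

Suppose $S$ is a conflict, involving $(P,s)$ and $(P,t)$. Let $S'$ consist of all middle copies of members of $S$. By (a) and (c), $S'$ is a linked subset of $D$ in the unfolding. If $V$ uses $(P,s)$ because $V=P$, then $V^{i_0}$ uses $(P^{i_0},s)$. If it does so because $P\Rightarrow V$, then $V^{i_0+n}$ uses $(P^{i_0},s)$. The same holds for $t$. Since $(s,t)\in\Delta(P^{i_0})$, the set $S'$ is a conflict.

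Suppose $(S,F)$ is a hedge in which $V$ uses $(P,k)$. Let $d(v)\le n-1$ be the least number of $\Rightarrow$ steps from $v$ to $S$ within $F$. Take $S'$ as before, and

$$F'=\{v^i:\ v\in F,\ \ i_0\le i\le i_1-n\,d(v)\}.$$

Both sets are linked, and $S'\subseteq F'$. If $v^i\in F'$ and $d(v)>0$, choose $u\in F$ with $v\Rightarrow u$ and $d(u)=d(v)-1$. Then $v^i\Rightarrow u^{i+n}\in F'$. So $F'$ drains into $S'$. Finally, $F'$ contains $P^{i_0}$ and $V^{i_0+n}$, and the latter uses $(P^{i_0},k)$. Thus $(S',F')$ is a hedge. ∎

**Proof of Theorem 2.** Every unfolding implies $\Sigma$, so (i) implies (iii). Lemma 2 and Proposition 2 show that (iii) implies (ii). If (ii) holds, then by Theorem 1 and Lemma 1 no diagram implying $\Sigma$ contains an obstruction. Proposition 2 then gives (i).

For the last assertion, let $G,G'$ have the same measured variables and a common causal order on them. Suppose they have homomorphisms to the same $H_\pi$ that agree on those variables. Glue $G$ and $G'$ along their measured vertices, keeping their unmeasured vertices distinct. The common order makes the resulting graph acyclic. It maps to $H_\pi$, so it has no obstruction, and $Q$ is identified on it by Proposition 2. Every model on $G$ or $G'$ extends to this graph by making the extra variables constant. Any two such positive models with the same observed distribution therefore agree on $Q$. ∎

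**Proof of Theorem 3.**

*Upper bound.* A role and a placement each have a description of polynomial length. So there are at most exponentially many universal graphs, each of at most exponential size. In each one, $\Delta$, $R$ and the maximal linked subsets of $D$ can be found in time polynomial in the size of the graph and the target.

It suffices to test these maximal sets $S$, since enlarging $S$, and $F$ with it, preserves an obstruction. The test for a conflict is immediate. For hedges, start with all measured vertices. Repeatedly delete those that do not reach $S$, or are not connected to $S$ by $\leftrightarrow$ edges, within the current set. What remains is the largest linked $F$ that drains into $S$. A hedge with this $S$ exists exactly when this $F$ gives one. The total time is exponential.

*The machine.* Alternating polynomial space equals EXPTIME (Chandra et al., 1981). Fix an alternating machine for an EXPTIME-complete language, and an input on which it uses cells $1,\dots,\ell$. We may assume that it halts on every branch and has two moves $\mu\in\{0,1\}$ in each non-halting configuration. We may also assume that it is existential at even times, universal at odd times, and enters its accepting state only at an even time while scanning cell $\ell$.

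Record the state in the scanned cell, and put end markers in cells $0$ and $\ell+1$. The *word* of a configuration has as its $j$th letter the contents of cells $j-1,j,j+1$. At position $j$ we allow all such triples that have the end markers correctly placed and do not contain the rejecting state. A letter is *accepting* if it contains the accepting state.

The $j$th letter $\alpha$ of a non-halting configuration determines the content of cell $j$ after move $\mu$. For such an $\alpha$, call $(j,\alpha;j',\beta)$ a *$\mu$-clash* if $|j-j'|\le1$ and the letter $\beta$ at position $j'$ gives cell $j$ a different content. A word has no $\mu$-clash with the word of a non-halting configuration exactly when it is the word of that configuration's $\mu$-successor.

*The list.* The measured blocks are the single blocks $A,Y$ and the free blocks $M$, $O$, $E(p,\mu)$ and $C(p,j,\alpha)$. Here $p$ is a *phase*, taken modulo 4, and $\alpha$ is an allowed letter at position $j$. Vertices of the blocks $E(p,\mu)$ are called *entries*. Let $I_p$ consist of all $E$ and $C$ blocks of phase $p$.

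Using Excl with empty $I$, forbid all $\Rightarrow$ edges between measured vertices except those of the following kinds:

- $O\Rightarrow E(0,\mu)$, $\;E(p,\mu)\Rightarrow C(p,1,\alpha)$, and $C(p,j,\alpha)\Rightarrow C(p,j+1,\beta)$;
- $C(p,\ell,\alpha)\Rightarrow E(p+1,\mu)$, when $\alpha$ is not accepting and either $p$ is even or $\mu=1$;
- $C(p,\ell,\alpha)\Rightarrow A$, when $\alpha$ is accepting;
- $A\Rightarrow M$, $\;A\Rightarrow Y$, and $M\Rightarrow Y$.

Using Sep with empty $I$, forbid all $\leftrightarrow$ edges between distinct blocks except those joining:

- $O$ to $A$, to $Y$, to any $C$ block, or to $E(p,\mu)$ with $p$ even;
- $E(p,\mu)$ to $E(p+1,0)$ with $p$ odd.

Finally add three families of assumptions:

(S1) $\mathrm{Sep}(C(p,j,\alpha),C(p,j,\beta);I_p)$, for $\alpha\ne\beta$.

(S2) $\mathrm{Sep}\big(C(p,j,\alpha),C(p+1,j',\beta);(I_p\cup I_{p+1})\setminus\{E(p+1,1-\mu)\}\big)$, for each $\mu$-clash $(j,\alpha;j',\beta)$.

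(S3) $\mathrm{Excl}(O,C(0,j,\alpha);I_0)$, whenever $\alpha$ is not the $j$th letter of the initial word.

This list $\Sigma$ is computable in polynomial time. We show that the machine accepts if and only if some diagram implying $\Sigma$ contains an obstruction to $Y_{a,M_{a^*}}$. Since EXPTIME is closed under complement, this proves hardness.

*Acceptance gives an obstruction.* Take an accepting computation tree, with one child at each existential node and two at each universal node. For a node at depth $p$ modulo 4 reached by move $\mu$, create an entry in $E(p,\mu)$, followed by a directed path of $\ell$ vertices of phase $p$ spelling the node's word. Use $\mu=0$ for the root.

From the end of each path draw one edge. At an existential node it goes to the entry of the child. At a universal node it goes to the entry of the child reached by move 1. At a leaf it goes to $A$. Add one vertex in $O$, with an edge to the root's entry, and one vertex in $M$, with $A\to M\to Y$ and $A\to Y$.

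Join the $O$ vertex by $\leftrightarrow$ to $A$, to $Y$, to every letter vertex, and to every entry of even phase. Join the entry of each universal node by $\leftrightarrow$ to the entry of its child reached by move 0. Realize each $\leftrightarrow$ edge by its own unmeasured parent.

This diagram has only permitted edges. Within $I_p$, edges join only vertices of the same tree node, which has one letter at each position, so (S1) holds. Within the blocks of (S2), edges between different tree nodes join only a node of phase $p$ and its $\mu$-child. Their words have no $\mu$-clash, so (S2) holds. Within $I_0$, only the root's vertices are reached from $O$, so (S3) holds.

The measured vertices outside $M$ form a linked set that drains into $\{Y\}$ and contains $A$. Since $Y$ uses $(A,a)$, this is a hedge.

*An obstruction gives acceptance.* Let a diagram imply $\Sigma$ and contain an obstruction. The permitted edges give $D\subseteq M\cup\{Y\}$. Vertices of $M$ are relevant only in the world $w'$, the vertex $Y$ is relevant only in the world $w$, and $M$ is linked to no other block. So there is no conflict, and the obstruction is a hedge $(S,F)$.

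Only $A$ is set to a symbol, so $A\in F$. It follows that $F$ misses $M$ and that $S=\{Y\}$. Since $Y$ can be joined by $\leftrightarrow$ only to vertices of $O$, the set $F$ meets $O$.

Every entry $v\in F$ reaches $Y$ within $F$, and the first $\ell$ steps of any such path spell a word. By (S1), this word does not depend on the path. Call it $x(v)$. Again by (S1), two entries of $F$ in the same block that are joined by $\leftrightarrow$ have the same word.

We claim that a node at depth $d$ of the full computation tree is accepting whenever its word is $x(v)$ for an entry $v\in F$ of phase $p\equiv d$. We argue by induction from the leaves. A leaf with such a word is accepting, because no allowed letter contains the rejecting state.

At an internal node, the last letter of $x(v)$ is not accepting. The path from $v$ therefore continues to an entry $v'\in F$ in some $E(p+1,\mu)$, with $\mu=1$ if $p$ is odd. By (S2), $x(v')$ is the word of the $\mu$-child, which is accepting by induction. This settles the case of even $p$.

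If $p$ is odd, follow a $\leftrightarrow$ path in $F$ from $v$ to $Y$. The word stays equal to $x(v)$ while the path remains in the block of $v$. The first vertex outside that block must be an entry $v''\in E(p+1,0)$. By (S2), $x(v'')$ is the word of the child reached by move 0. Both children are thus accepting, and the claim follows.

A vertex of $F\cap O$ has a $\Rightarrow$ edge to an entry of phase 0 in $F$. By (S3), that entry has the initial word. Hence the machine accepts.

*Size of the smallest counterexample.* Apply the construction to a machine with identical moves that uses $O(m)$ cells and accepts after more than $2^m$ steps. Some diagram implying the list then contains a hedge. In any such diagram, the argument above shows that a path in $F$ from $O$ to $Y$ passes through one entry for every step of the computation. These entries are distinct by acyclicity, so the diagram has more than $2^m$ variables. ∎
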